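\documentclass{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Pseudospectral exclusion for stable finite element problems via duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Pseudospectral convergence bounds for GMRES are informative only if the pseudospectrum of the coefficient matrix avoids the origin. Hannukainen showed that if a finite dimensional weak problem is stable with respect to loads from the dual of a Hilbert space, then an explicit disc around the origin is free of the $\epsilon$-pseudospectrum. We prove this theorem, with the same assumptions and the same radius, by one chain of inequalities. The function associated with a left singular vector of the shifted matrix serves both as the load and as the test function. No auxiliary variational problem and no preliminary stability estimate for the linear system are needed. We illustrate the theorem on the Poisson equation and, assuming discrete stability, on the Helmholtz equation with and without an exact shifted-Laplace preconditioner.
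\end{abstract}

\section{Introduction}

Finite element matrices for time-harmonic wave problems are in general indefinite and non-normal, so their eigenvalues need not predict how GMRES behaves. Convergence can instead be estimated from the field of values (FOV) or from the pseudospectrum, \cite{Em,TrEm}. Both estimates lead to a polynomial approximation problem on a set that must avoid the origin. The FOV is convex, and for the Helmholtz equation it often fails this requirement. It is therefore useful to know, before any matrix is assembled, how far the pseudospectrum is from the origin.

The main result of Hannukainen \cite[Theorem 3.1]{Ha} bounds this distance from below in terms of the stability constant of the weak problem. The proof there has two stages. In the first, an arbitrary right-hand side vector is converted to a load by solving an auxiliary variational problem. Estimating this load gives a bound for the inverse of the coefficient matrix $A$, \cite[Corollary 3.1]{Ha}. In the second, the bound is transferred to the resolvent by an absorption argument. As noted in \cite{Ha}, the second stage can be replaced by a known exclusion result in terms of the smallest singular value; for such results, see \cite{KoGa}. This variant is the shortest earlier proof known to us, and it still needs all of the first stage.

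Stability of a weak problem has also been used to bound matrices elsewhere. Ern and Guermond estimate condition numbers of finite element matrices in this way, \cite{ErGu}. Bounds for preconditioned Helmholtz and Maxwell matrices are derived in \cite{GaGrSp,GrPeSp,Sp}.

In this paper, we remove the first stage. The conversion of a vector to a load is needed because the earlier argument treats the vector as a right-hand side. A \emph{left} singular vector of $zI-A$ is instead the coefficient vector of a test function. That function already lies in the space of admissible data and can be used as the load without conversion. Testing the resulting problem once proves the theorem.

The ingredients are classical. Using one function as both load and test function is the device behind the Aubin--Nitsche argument, \cite{Br}. Exchanging the roles of trial and test functions is familiar from inf-sup theory, \cite{De}, and the description of pseudospectra by singular vectors is standard, \cite{TrEm}. Our contribution is only to combine them into a simpler proof of a known theorem, whose original proof is itself elementary.

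Section 2 fixes the setting, and Section 3 contains the proof. In Section 4 we evaluate the exclusion radius for the three model problems of \cite{Ha}. Section 5 is a brief summary.

\section{Preliminaries}

We keep the notation of \cite{Ha}. Let $V$ be a complex vector space with basis $\{\varphi_i\}_{i=1}^N$, and let $\vec{x}_u \in \mathbb{C}^N$ be the coefficient vector of $u \in V$. Sesquilinear forms and inner products are linear in the first argument. Given a sesquilinear form $a$ on $V$ and an antilinear functional $L$, we look for $u \in V$ with
\begin{equation}
\label{eq:weak}
a(u,w) = L(w) \quad \forall \; w \in V.
\end{equation}
The coefficient matrix $A_{ij} := a(\varphi_j,\varphi_i)$ satisfies
\begin{equation*}
a(u,w) = \vec{x}_w^* A \vec{x}_u \quad \forall \; u,w \in V.
\end{equation*}

Let $\|\cdot\|$ be a norm on $V$, and let $W$ be a Hilbert space containing $V$ as a subspace. The space of bounded antilinear functionals on $W$ is denoted by $W'$ and carries the usual dual norm. The only hypothesis is that of \cite[Assumption 2.1]{Ha}.

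\begin{assumption}
\label{ass:stab}
There is a constant $C_S>0$ such that, for every $L \in W'$, problem (\ref{eq:weak}) has a unique solution $u \in V$ and
\begin{equation*}
\| u \| \leq C_S \| L \|_{W'}.
\end{equation*}
\end{assumption}

We write $|\cdot|$ for the Euclidean norm of a row or column vector and for the spectral norm of a matrix. Let $\alpha,\alpha_W>0$ be any constants with
\begin{equation}
\label{eq:norms}
\alpha |\vec{x}_u| \leq \|u\| \quad \mbox{and} \quad \alpha_W |\vec{x}_u| \leq \|u\|_W \quad \forall \; u \in V.
\end{equation}
They exist because $V$ is finite dimensional.

For $\epsilon>0$, the pseudospectrum of $A$ is
\begin{equation*}
\Lambda_\epsilon := \left\{ \, z \in \mathbb{C} \; : \; \sigma_{min}(zI-A) \leq \epsilon \, \right\},
\end{equation*}
in which $\sigma_{min}$ is the smallest singular value. Equivalently, $z \in \Lambda_\epsilon$ when $zI-A$ is singular or $|(zI-A)^{-1}| \geq \epsilon^{-1}$. If $z \in \Lambda_\epsilon$, a left singular vector $\vec{x} \neq 0$ belonging to $\sigma_{min}(zI-A)$ satisfies
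\begin{equation}
\label{eq:left}
| \vec{x}^* (zI-A) | \leq \epsilon |\vec{x}|,
\end{equation}
and so does every multiple of it. Finally, we set $\Lambda_\epsilon^c := \mathbb{C} \setminus \Lambda_\epsilon$ and $B(0,r) := \{ z \in \mathbb{C} : |z|<r \}$. The latter set is empty for $r \leq 0$.

\section{Abstract Framework}

We begin with the exclusion region, \cite[Theorem 3.1]{Ha}.

\begin{theorem}
\label{th:exclusion}
Suppose that Assumption \ref{ass:stab} is satisfied, and set $C_{2S} := C_S (\alpha \alpha_W)^{-1}$ with $\alpha,\alpha_W$ from (\ref{eq:norms}). Then, for every $\epsilon>0$,
\begin{equation*}
B\Big(0, \frac{1}{C_{2S}} - \epsilon \Big) \subset \Lambda_\epsilon^c.
\end{equation*}
\end{theorem}

\begin{proof}
Let $z \in \Lambda_\epsilon$. Choose $v \in V$ with $\|v\|_W=1$ such that $\vec{x}_v$ satisfies (\ref{eq:left}). By the triangle inequality, $|\vec{x}_v^* A| \leq (|z|+\epsilon)|\vec{x}_v|$. The load $L(w) := (v,w)_W$ has norm one, so the solution of (\ref{eq:weak}) obeys $\|u\| \leq C_S$. Testing with $w=v$ and using the Cauchy--Schwarz inequality and (\ref{eq:norms}), we get
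\begin{equation*}
1 = a(u,v) = \vec{x}_v^* A \vec{x}_u \leq (|z|+\epsilon) \, |\vec{x}_v| \, |\vec{x}_u| \leq (|z|+\epsilon) \, \frac{1}{\alpha_W} \, \frac{C_S}{\alpha}.
\end{equation*}
Hence $|z| \geq C_{2S}^{-1} - \epsilon$.
\end{proof}

The intermediate estimates of \cite{Ha} now follow from the theorem. Any $z \in \mathbb{C}$ belongs to $\Lambda_\epsilon$ for all $\epsilon > \sigma_{min}(zI-A)$, so that $\sigma_{min}(zI-A) \geq C_{2S}^{-1} - |z|$. This is the resolvent bound
\begin{equation*}
|(zI-A)^{-1}| \leq \frac{C_{2S}}{1 - C_{2S}|z|} \quad \mbox{for } |z| < C_{2S}^{-1},
\end{equation*}
and the case $z=0$ is \cite[Corollary 3.1]{Ha}.

The radius cannot be increased using only $C_S$, $\alpha$ and $\alpha_W$. To see this, take $V=W=\mathbb{C}$, $\varphi_1=1$, $\|u\| = \alpha|u|$, $\|u\|_W = \alpha_W|u|$ and $A = C_{2S}^{-1}$. The load $L(w) = \beta \bar{w}$ has norm $|\beta|/\alpha_W$ and gives $u = C_{2S}\beta$, so Assumption \ref{ass:stab} holds with equality. In this example, the point $C_{2S}^{-1}-\epsilon$ lies in $\Lambda_\epsilon$.

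In \cite{Ha}, the exclusion is paired with a classical inclusion in terms of $FOV(A) := \{ \vec{x}^* A \vec{x} : |\vec{x}|=1 \}$, see also \cite{TrEm}. It follows from the same singular vector.

\begin{theorem}
For any $A \in \mathbb{C}^{N\times N}$ and $\epsilon>0$, each point of $\Lambda_\epsilon$ is within distance $\epsilon$ of $FOV(A)$.
\end{theorem}

\begin{proof}
For $z \in \Lambda_\epsilon$, take a unit vector $\vec{x}$ satisfying (\ref{eq:left}). Then $|z - \vec{x}^*A\vec{x}| = |\vec{x}^*(zI-A)\vec{x}| \leq \epsilon$.
\end{proof}

\section{Examples}

The examples below are those of \cite[Section 4]{Ha}. They show how the constants are identified in practice and play no part in the proof of Theorem \ref{th:exclusion}.

Let $\Omega \subset \mathbb{R}^d$, $d=2,3$, be a bounded Lipschitz domain and $V \subset H^1(\Omega)$ a finite element space. We take $W = L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|_0$. Let $m_-,m_+>0$ satisfy
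\begin{equation}
\label{eq:mass}
m_- |\vec{x}_u| \leq \|u\|_0 \leq m_+ |\vec{x}_u| \quad \forall \; u \in V,
\end{equation}
so that we can set $\alpha_W = m_-$. For the nodal basis of first order elements on shape regular, quasi-uniform meshes of size $h$, both $m_-$ and $m_+$ can be chosen proportional to $h^{d/2}$, see e.g.\ \cite[Lemma 5.1]{GrPeSp}.

\subsection{Poisson equation}

Let $V \subset H^1_0(\Omega)$ and $a(u,w) := (\nabla u,\nabla w)$. By the Poincar\'e--Friedrichs inequality $\|u\|_0 \leq C_P \|\nabla u\|_0$, problem (\ref{eq:weak}) is uniquely solvable, and its solution satisfies
\begin{equation*}
\|u\|_0^2 \leq C_P^2 \, a(u,u) \leq C_P^2 \|L\|_{W'} \|u\|_0.
\end{equation*}
Theorem \ref{th:exclusion} with $\|\cdot\| = \|\cdot\|_0$, $C_S = C_P^2$ and $\alpha = m_-$ gives
\begin{equation*}
B\left(0, C_P^{-2} m_-^2 - \epsilon\right) \subset \Lambda_\epsilon^c.
\end{equation*}

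\subsection{Helmholtz equation with absorbing boundary conditions}

For a wave-number $\kappa>0$, let
\begin{equation}
\label{eq:helmholtz}
a(u,w) := (\nabla u,\nabla w) + \mathrm{i}\kappa (u,w)_{\partial\Omega} - \kappa^2 (u,w),
\end{equation}
in which $(\cdot,\cdot)_{\partial\Omega}$ is the inner product of $L^2(\partial\Omega)$. Discrete stability now depends on the domain and on the mesh, and we take it as a hypothesis.

\begin{assumption}
\label{ass:helmholtz}
There is a constant $C_0>0$ such that, for every $L \in W'$, problem (\ref{eq:weak}) with the form (\ref{eq:helmholtz}) has a unique solution $u \in V$ and $\kappa \|u\|_0 \leq C_0 \|L\|_{W'}$.
\end{assumption}

Conditions under which $C_0$ is independent of $\kappa$ and $h$ are discussed in \cite[Section 4.2]{Ha} and \cite{Sp}. Under Assumption \ref{ass:helmholtz}, Theorem \ref{th:exclusion} with $\|\cdot\| = \|\cdot\|_0$, $C_S = C_0/\kappa$ and $\alpha = m_-$ gives
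\begin{equation*}
B\left(0, C_0^{-1} \kappa \, m_-^2 - \epsilon\right) \subset \Lambda_\epsilon^c.
\end{equation*}

\subsection{Shifted-Laplace preconditioned Helmholtz equation}

Let Assumption \ref{ass:helmholtz} hold, let $\sigma>0$, and let $A_\sigma$ be the matrix of the form $b(u,w) := a(u,w) + \mathrm{i}\sigma(u,w)$. It is invertible, since $\Im\, b(u,u) \geq \sigma\|u\|_0^2$. Define a bijection $P: V \to V$ by $\vec{x}_{Pu} := A_\sigma^{-1}\vec{x}_u$. Then $AA_\sigma^{-1}$ is the matrix of the form $a(Pu,w)$.

We verify the stability of this form as in \cite[Corollary 4.1]{Ha}. For $L \in W'$, there is a unique $u \in V$ with $a(Pu,w) = L(w)$ for all $w \in V$, and $\kappa\|Pu\|_0 \leq C_0\|L\|_{W'}$. Together with (\ref{eq:mass}), this yields
\begin{equation*}
|\vec{x}_u|^2 = b(Pu,u) = L(u) + \mathrm{i}\sigma(Pu,u) \leq \Big(1 + \frac{C_0\sigma}{\kappa}\Big) \|L\|_{W'} \, m_+ |\vec{x}_u|.
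\end{equation*}
Theorem \ref{th:exclusion} with $\|u\| = |\vec{x}_u|$, $C_S = m_+(1+C_0\sigma/\kappa)$ and $\alpha=1$ shows that the $\epsilon$-pseudospectrum of $AA_\sigma^{-1}$ does not meet
\begin{equation*}
B\Big(0, \frac{m_-}{m_+} \, \frac{\kappa}{\kappa + C_0\sigma} - \epsilon \Big).
\end{equation*}

\section{Conclusions}

Under Assumption \ref{ass:stab}, the exclusion theorem of \cite{Ha} follows from solving the weak problem for one load and testing it with one function. Both are supplied by a left singular vector of $zI-A$. The radius is unchanged and is optimal in terms of the constants involved. The bounds for $A^{-1}$ and for the resolvent, from which the theorem was originally derived, are recovered as consequences.

\end{document}
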